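# Thermodynamic Matrix Exponentials on Reciprocal Hardware

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential of a matrix can be read from the two-time correlations of a noisy linear network whose drift is that matrix. A network of resistors and capacitors is reciprocal, however, and its drift has only real eigenvalues. We ask whether it can nevertheless exponentiate an arbitrary real matrix, and at what cost. We consider overdamped linear networks with thermal noise and couplings affine in the input, whose output is a sum of independently sampled two-time products. For $d\times d$ inputs with numerical range in a fixed compact convex set $K$, reciprocal networks of $2d$ nodes reach Frobenius error $\varepsilon$ with $O(d^2/\varepsilon^2)$ samples. As $\varepsilon/\sqrt d\to0$, the optimal prefactor is $e^{2\Lambda}$ up to powers of $1+\operatorname{diam}K$, where $-\Lambda$ is the least real part of a point from which $K$ subtends at least a right angle. A similar law holds for partly nonreciprocal hardware. For an unbounded sector of half-angle $\psi<\pi/2$, the optimal reciprocal cost at fixed $\varepsilon$ is $d^{\,2+\psi/(\pi/2-\psi)}$ up to logarithms, which reaches $d^3$ at $45^\circ$. Finally, for rotations computed by a polynomial readout of finite resolution, we prove a tradeoff between the number of readings, the degree of the readout, and entropy production.

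---

*Introduction.—*The solution of $dx=-Mx\,dt$ is given by a matrix exponential, and $M$ is nonsymmetric whenever the dynamics involve rotation or directed transport. Duffield, Aifer, Crooks, Ahle and Coles [1], building on thermodynamic linear algebra [2], showed how to obtain exponentials from noise. The process

$$dx=-Ax\,dt+\mathcal N[0,(A+A^\intercal)dt]$$

has stationary correlation function $e^{-At}$. Each product $x(t)x(0)^\intercal$ samples all $d^2$ entries at once, and $O(d^2)$ samples give a constant Frobenius error. For a general $M$ they take $A=c\,\mathbb I+M$, where $c$ must make $A+A^\intercal$ positive semidefinite, and multiply the result by $e^c$.

The circuit proposed in [1] is an array of resistors and capacitors. Its drift is a product of two symmetric positive matrices, so it has real eigenvalues. If $M$ has a nonreal eigenvalue, no shift makes $c\,\mathbb I+M$ the drift of such a circuit. But the drift does not have to resemble the input. One may add nodes, use several circuits, and combine many time lags. What can reciprocal hardware compute with this freedom, and how much does nonreciprocity help?

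In this work we answer these questions for linear networks with thermal noise and affinely encoded inputs. The answer depends on the angle under which the numerical range of the input is seen from points of the complex plane.

To our knowledge the question has not been studied before. The closest constructions come from quantum algorithms, which write $e^{-M}$ or $f(M)$ as an integral of functions of Hermitian matrices [3–5]. For the exponential, the optimal cost of such a representation is known [6]. These algorithms can apply $e^{-iHt}$ for Hermitian $H$, whereas a reciprocal overdamped network can only relax. Reciprocity is known to constrain the static response of trainable networks [7]. Dissipation has been related to the accuracy of sampling [8], to the tracking of signals [9], and to oscillation in time [10]. Our bounds concern how the output depends on the *input*, and they apply whether or not the device oscillates.

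*Reciprocal networks.—*In units with $k_BT=1$, the voltages of a network with capacitance matrix $C$ and conductance matrix $G$ obey

$$C\,dV=-GV\,dt+\mathcal N[0,(G+G^\intercal)dt].\tag{1}$$

Here $C$ is symmetric positive definite and $G+G^\intercal\succeq0$. In the stationary state $\mathcal N[0,C^{-1}]$,

$$\Sigma(t)=\langle V(t)V(0)^\intercal\rangle=e^{-C^{-1}Gt}C^{-1},\qquad t\ge0.\tag{2}$$

The process of [1] is the case $C=\mathbb I$, $G=A$.

Write $W(X)=\{v^\dagger Xv:v\in\mathbb C^n,\ |v|=1\}$ for the numerical range, and $S_\varphi$ for the closed sector $|\arg z|\le\varphi$. We measure nonreciprocity by requiring

$$W(G)\subset S_\varphi,\qquad 0\le\varphi<\pi/2,$$

and we put $\delta=\pi/2-\varphi$. The case $\varphi=0$ is a reciprocal network in thermal equilibrium. We allow couplings of either sign.

The inputs are the real $d\times d$ matrices $M$, $d\ge2$, with $W(M)\subset K$. The set $K$ is closed, convex, symmetric about the real axis, and not a single point. A network is *admissible* if $C$ and $G$ are affine functions of $M$ that meet the above conditions on every input. Its number of nodes is unrestricted. Affine encoding prevents the answer from being computed before it is loaded.

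A *shot* takes an admissible network in its stationary state, a lag $t\ge0$, and two real probe matrices $U,U'$ with $d$ rows. It returns

$$Y=[U'V(t)]\,[UV(0)]^\intercal.\tag{3}$$

A *protocol* outputs the sum of $N$ shots from independent runs. The networks, lags and probes may vary from shot to shot and may be random, but their choice does not depend on $M$. Let $N_*$ be the least $N$ for which some protocol estimates $f(M)$ with RMS Frobenius error at most $\varepsilon$ on every input. We count shots only, and not the work of loading couplings or accumulating products.

*Arbitrary matrices.—*Let $K$ be compact, with diameter $D$. For $p\notin K$, let $\vartheta(p)$ be the angle that $K$ subtends at $p$. Define the *hull* and its leftward extent by

$$H=K\cup\{p\notin K:\vartheta(p)\ge\tfrac\pi2+\varphi\},\qquad\Lambda=\max_{p\in H}(-\operatorname{Re}p).\tag{4}$$

For $\varphi=0$, the hull is bounded by the classical orthoptic curve of $K$.

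**Result 1.** *Let $K$ be compact. Let $f$ be meromorphic on $\mathbb C$, with $f(\bar z)=\overline{f(z)}$ and no pole in $K$.*

*(a) If $f$ has no pole in $H$, there is an unbiased protocol with networks of $2d$ nodes and $N=\lceil c\,d^2/\varepsilon^2\rceil$, where $c$ depends only on $f,K,\varphi$.*

*(b) If $f$ has a pole $p$ with $\vartheta(p)>\pi/2+\varphi$, then $N_*\varepsilon^2/d^2\to\infty$ as $\varepsilon/\sqrt d\to0$.*

*(c) For $f(z)=e^{-z}$ and $\varepsilon/\sqrt d$ below a threshold depending on $K$ and $\varphi$,*

$$\frac{c_1\,e^{2\Lambda}}{(1+D)^4}\;\le\;\frac{N_*\varepsilon^2}{d^2}\;\le\;c_2\,(1+D)^6\,e^{2\Lambda},\tag{5}$$

*where $c_1,c_2>0$ depend only on $\varphi$.*

The algorithm rests on the Laplace transform of Eq. (2), which is the impedance $(G+sC)^{-1}$. After doubling the nodes, a reciprocal network can have any positive Hermitian $G$ and $C$. Then $G+iC$ can be any matrix with numerical range in the open first quadrant. So, after a phase rotation, the resolvent $(p-M)^{-1}$ is an impedance whenever $K$ fits strictly inside a right angle with vertex $p$. Cauchy's formula assembles these resolvents into $f(M)$.

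Conversely, we show that the mean output of every protocol continues analytically from each chord of $K$ into the hull, with a bound set by its variance. Extra nodes therefore cannot improve the exponent. All proofs are in the Supplemental Material.

**Table I.** The exponent $\Lambda$ for some input classes.

| Set $K$ | General $\varphi$ | Reciprocal |
|---|---|---|
| $[-iR,iR]\subset K\subset\{\operatorname{Re}z\ge0,\ \lvert\operatorname{Im}z\rvert\le R\}$ | $R\tan(\delta/2)$ | $R$ |
| Disk $\lvert z\rvert\le R$ | $R/\cos(\delta/2)$ | $\sqrt2\,R$ |
| Parabola $(\operatorname{Im}z)^2/4a\le\operatorname{Re}z\le L$, with $L\ge a$ | at most $a$ | $a$ |

The second row of Table I includes every matrix of norm at most $R$. At fixed norm, the $d^2$ scaling of [1] is thus available in thermal equilibrium, even for nonnormal and defective inputs. The third row is the shape typical of convection–diffusion operators. Its exponent does not grow with $L$, because the orthoptic of a parabola is its directrix.

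The first row improves on the shift of [1]. For antisymmetric $M$ of norm $R$, the drift $c\,\mathbb I+M$ needs $c\ge R\cot\varphi$, and rescaling multiplies the variance by $e^{2c}$. The optimal $\Lambda=R\cos\varphi/(1+\sin\varphi)$ is less than half of $R\cot\varphi$, and it stays finite at $\varphi=0$.

*Sectorial matrices.—*Stiff problems are often described by a sector instead of a norm bound. When the sector of the input is wider than that of the hardware, the power of $d$ changes.

**Result 2.** *Let $0\le\varphi<\psi<\pi/2$ and $f(z)=e^{-z}$, and put*

$$\chi=\frac{\psi-\varphi}{\pi/2-\psi},\qquad\eta=\frac{\varepsilon}{\sqrt d}.$$

*Let $K=S_\psi$, or $K=S_\psi\cap\{|z|\le R\}$ with $R\ge4[\log(1/\eta)/(\pi/2-\psi)]^4$. For all sufficiently small $\eta$,*

$$\frac{c_1\,\eta^{-2\chi}}{\log^{12+4\chi}(1/\eta)}\;\le\;\frac{N_*\varepsilon^2}{d^2}\;\le\;c_2\,\eta^{-2\chi}.\tag{6}$$

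*The positive constants and the threshold depend only on $\varphi$ and $\psi$.*

At fixed $\varepsilon$, the cost is $d^{2+\chi}$ up to logarithms. On reciprocal hardware, the exponent is below the benchmark value $3$ of [1] exactly when $\psi<45^\circ$. The upper bound needs only the process of [1] itself, on $2d$ nodes, run with a random drift that is symmetric when $\varphi=0$.

*Dissipation.—*Results 1 and 2 concern independent shots. One could instead take many correlated readings from one trajectory, as in the time average of [1], or multiply estimates, as in scaling and squaring. With finite measurement resolution, an exponential cost persists at any fixed degree, although the exponent we obtain is smaller.

Let $d$ be even and $J=\begin{pmatrix}0&-\mathbb I\\ \mathbb I&0\end{pmatrix}$. Consider the inputs $M=\omega J$ with $|\omega|\le R$, where $R\ge1$. Their exponentials are rotations. A *reading* is a number $v^\intercal V(t)$ plus independent Gaussian noise of variance $\sigma^2\in(0,1]$. The probe is normalized so that its thermal variance $v^\intercal C^{-1}v$ is at most $1$ on every input.

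**Result 3.** *Take $n\ge1$ readings, at arbitrary times, from any number of independent stationary runs of networks admissible on these inputs. Let the output entries be polynomials of degree at most $2k$ in the readings, where $k\ge1$ and all choices are fixed in advance. If the output approximates $e^{-M}$ with RMS Frobenius error at most $\sqrt{d/8}$ on every input, then*

$$n\ge c\,\sigma^2R^{-5/2}\exp\!\Big(\frac{R\cos\varphi}{2k}\Big),\tag{7}$$

*where $c>0$ is an absolute constant.*

This bound has a thermodynamic form. Let $G_s\succ0$ and $G_a$ be the symmetric and antisymmetric parts of $G$. Let $e_p$ be the entropy production rate, and let $\gamma$ be the least eigenvalue of $C^{-1}G_s$. Then $e_p/\gamma$ is the entropy produced during the longest relaxation time of the reciprocal part.

If $e_p/\gamma\le\Theta$ for every network and input, Eq. (7) holds with $\cos\varphi=(1+\Theta/2)^{-1/2}$. Keeping $n$ and $1/\sigma$ polynomial in $R$ therefore requires

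$$k^2(1+\Theta)=\Omega\big(R^2/\log^2R\big).\tag{8}$$

For $d=2$ this is sharp up to the logarithms: for every $k$, the value $\Theta=2R^2/k^2$ suffices, with $O(k^2)$ readings.

*Discussion.—*Equilibrium RC hardware can exponentiate every real matrix. In the model studied here, nonreciprocity widens the angle into which $K$ must fit from $\pi/2$ to $\pi/2+\varphi$, and this determines the exponential part of the cost.

The lower bounds do not cover nonlinear encodings, external driving, noise other than that of Eq. (1), or unrestricted postprocessing. Some restriction on postprocessing is necessary, since one could otherwise estimate $M$ and exponentiate it digitally.

Overdamping also matters. Suppose $M=M_s+M_a$ has $M_s\succeq0$. The drift $\begin{pmatrix}M_s&M_a\\M_a&M_s\end{pmatrix}$ is orthogonally similar to $M\oplus M^\intercal$. It obeys detailed balance if its second block of variables is odd under time reversal, as inductor currents are. Our bounds thus give a quantitative reason to include inductors, as in the device of [11], or active couplings, when the inputs have a large antisymmetric part.

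---

# Supplemental Material

## Overview

The sections below treat the following topics:

- Shots and Doubled Networks
- Geometry of the Hull
- The Resolvent Algorithm (upper bounds in Result 1)
- Analytic Continuation in the Input (lower bounds in Result 1)
- Sectorial Matrices (Result 2)
- Polynomial Readouts (Result 3)
- Entropy Production

Unmarked matrix norms are operator norms. The symbols $\operatorname{Re}$ and $\operatorname{Im}$ act entrywise, while $\mathcal I(X)=(X-X^\dagger)/2i$. Positive constants $c,c'$ may change from line to line.

## Shots and Doubled Networks

For a shot with fixed settings, put

$$\alpha=\|UC^{-1/2}\|_F\,\|U'C^{-1/2}\|_F .$$

Isserlis's theorem gives $\langle\|Y\|_F^2\rangle=\alpha^2+2\|\langle Y\rangle\|_F^2$, and the Cauchy–Schwarz inequality gives $\|\langle Y\rangle\|_F\le\alpha$. Hence

$$\alpha^2\le\langle\|Y-\langle Y\rangle\|_F^2\rangle\le\langle\|Y\|_F^2\rangle\le3\alpha^2.\tag{S1}$$

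For a complex $d\times d$ matrix $Z$, let

$$[Z]=\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix}.$$

This map respects sums, products and adjoints, and $[Z]$ is unitarily similar to $Z\oplus\bar Z$.

Suppose $Q$ and $Z$ are affine in $M$. Suppose also that on every input $Q$ is Hermitian, $Q\succeq\lambda\mathbb I$ with $\lambda>0$, and $W(Z)\subset S_\varphi$. Then $C=[Q]$, $G=[Z]$ is an admissible network of $2d$ nodes. For $w\in\mathbb C$, the probes $U=(\mathbb I,\,0)$ and $U'=(\operatorname{Re}w\,\mathbb I,\,-\operatorname{Im}w\,\mathbb I)$ give

$$\langle Y\rangle=\operatorname{Re}\big(w\,e^{-Q^{-1}Zt}Q^{-1}\big),\qquad\langle\|Y\|_F^2\rangle\le\frac{3|w|^2d^2}{\lambda^2}.\tag{S2}$$

## Geometry of the Hull

For distinct $z_0,z_1\in K$, define

$$z(u)=\frac{z_0+uz_1}{1+u}.$$

Positive $u$ parametrize the chord from $z_0$ to $z_1$. If $p=z(u)$, then $u=(p-z_0)/(z_1-p)$, so the chord subtends the angle $\pi-|\arg u|$ at $p$.

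For compact $K$, the angle $\vartheta(p)$ is attained by a chord. Thus $H$ is the union over all chords of the closed lenses $\{z(u):|\arg u|\le\delta\}$, with their endpoints included. Each lens lies in the disk that has the chord as a diameter. It follows that $H$ is compact, with diameter at most $2D$.

Since $|1+re^{i\theta}|\ge(1+r)\cos(\theta/2)$, for $|\theta|,|\theta'|\le2\pi/3$ we have

$$|z(re^{i\theta})-z(re^{i\theta'})|\le\frac{4rD\,|\theta-\theta'|}{(1+r)^2}\le D\,|\theta-\theta'|.\tag{S3}$$

For $p\notin H$, define the angular margin $\mu(p)=\pi/2+\varphi-\vartheta(p)>0$. It satisfies

$$\mu(p)\ge\min\{\pi/6,\ \operatorname{dist}(p,H)/D\}.\tag{S4}$$

To see this, put $\theta=\pi-\vartheta(p)=\delta+\mu(p)$. If $\theta>2\pi/3$, then $\mu(p)>\pi/6$. Otherwise $p=z(re^{\pm i\theta})$ for some chord, and we apply Eq. (S3) to the point $z(re^{\pm i\delta})\in H$.

We can now check Table I.

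- In the first row, a point with $\operatorname{Re}p<0$ and $|\operatorname{Im}p|\ge R$ sees $K$ under an acute angle. A point with $\operatorname{Re}p<0$ and $|\operatorname{Im}p|<R$ sees $K$ under the same angle as $[-iR,iR]$. The leftmost point of that lens is $z(e^{i\delta})=-R\tan(\delta/2)$.
- For the disk, $\vartheta(p)=2\arcsin(R/|p|)$.
- A parabola subtends an acute angle at every point beyond its directrix $\operatorname{Re}p=-a$. The chord with endpoints $a\pm2ia$ subtends a right angle at $-a$.

## The Resolvent Algorithm

Fix $p\notin H$, and write $\mu=\mu(p)$, $\rho=\operatorname{dist}(p,K)$ and $\beta=\pi/2-\mu/3$. The interval $[-\varphi+\mu/3,\ \beta-\mu/3]$ has length $\vartheta(p)$. Choose a phase $e^{i\nu}$ so that all points of $e^{i\nu}(p-K)$ have their argument in this interval.

Set $X=e^{i\nu}(p-M)$ and

$$Q=\frac{\mathcal I(e^{i\varphi}X)}{\sin(\beta+\varphi)},\qquad P=-\frac{\mathcal I(e^{-i\beta}X)}{\sin(\beta+\varphi)}.$$

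These matrices are Hermitian and affine in $M$, and

$$X=e^{-i\varphi}P+e^{i\beta}Q.$$

Every $x\in W(X)$ has $|x|\ge\rho$. Moreover, both $\arg(e^{i\varphi}x)$ and $-\arg(e^{-i\beta}x)$ lie in $[\mu/3,\ \pi-\mu/3]$. Therefore

$$P,\ Q\succeq\rho\sin(\mu/3)\,\mathbb I.$$

We use the doubled network with this $Q$ and $Z=e^{-i\varphi}P$. Since $\cos\beta=\sin(\mu/3)>0$,

$$\int_0^\infty e^{-te^{i\beta}}\,e^{-Q^{-1}Zt}Q^{-1}\,dt=(Z+e^{i\beta}Q)^{-1}=e^{-i\nu}(p-M)^{-1}.$$

Given $b\in\mathbb C$, draw $t$ from the exponential distribution of rate $\cos\beta$, and take $w=b\,e^{i\nu}e^{-it\sin\beta}/\cos\beta$. By Eq. (S2),

$$\langle Y\rangle=\operatorname{Re}\big(b\,(p-M)^{-1}\big),\qquad\langle\|Y\|_F^2\rangle\le\frac{3|b|^2d^2}{\rho^2\sin^4(\mu/3)}.\tag{S5}$$

Suppose $f$ has no pole in $H$. Choose a polygonal cycle $\mathcal C$ that avoids $H$ and the poles, winds once around each point of $H$, and winds zero times around each pole. Then

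$$f(M)=\frac1{2\pi i}\oint_{\mathcal C}f(p)(p-M)^{-1}dp,$$

and this matrix is real. Define

$$\mathcal G=\frac1{2\pi}\oint_{\mathcal C}\frac{|f(p)|\,|dp|}{\rho(p)\sin^2(\mu(p)/3)},$$

which is finite by Eq. (S4).

Draw $p$ with arclength density $q(p)$ proportional to this integrand, and use Eq. (S5) with

$$b=\frac{f(p)}{2\pi i\,q(p)}\,\frac{dp}{|dp|}.$$

The shot has mean $f(M)$ and second moment at most $3\mathcal G^2d^2$. The average of $N$ independent shots has mean square error at most $3\mathcal G^2d^2/N$. This proves Result 1(a).

For the exponential, let $\mathcal C$ be the bounding rectangle of $H$ with each side moved outward by $1$. Its length is at most $8(1+D)$. On it, $\rho\ge1$, $\mu\ge\min\{\pi/6,1/D\}$ and $|e^{-p}|\le e^{\Lambda+1}$. Hence $\mathcal G\le c(1+D)^3e^{\Lambda}$, which gives the upper bound in Eq. (5).

The eigenvalues of $P$ and $Q$ are bounded above and below independently of $d$. The relaxation times and the mean lag therefore do not grow with the dimension.

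## Analytic Continuation in the Input

The response of a passive system is analytic in its parameters while they remain in a common half-plane. This principle is familiar from composites [12] and sectorial forms [13]. Domains made of disks over real chords appear in Lempert's elliptic tubes [14]. We need a bound that is uniform in the lag and in the size and conditioning of the network.

### Correlation functions

Let $(C_0,G_0)$ and $(C_1,G_1)$ be the values of an admissible network at inputs $M_0$ and $M_1$. Put

$$C(u)=\frac{C_0+uC_1}{1+u},\qquad G(u)=\frac{G_0+uG_1}{1+u},$$

and define $\Sigma(t;u)$ by Eq. (2). For $u=r>0$, this is the correlation function at the input $(M_0+rM_1)/(1+r)$. For $|\arg u|<\delta$, the Hermitian part of $C_0+uC_1$ is positive definite, so $\Sigma(t;u)$ is holomorphic in $u$.

We claim that for $u=re^{i\theta}$ with $|\theta|<\delta$, and all $t\ge0$,

$$\|C(r)^{1/2}\,\Sigma(t;u)\,C(r)^{1/2}\|\le B(\theta),\qquad B(\theta)=\frac{40}{(\delta-|\theta|)^2}.\tag{S6}$$

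By conjugation we may assume $\theta\ge0$. Put $\tau=(\delta-\theta)/2\le\pi/4$, and take $s\ne0$ with $|\arg s|\le\pi/2+\tau$. For a complex vector $v$, consider the four numbers

$$v^\dagger G_0v,\qquad u\,v^\dagger G_1v,\qquad s\,v^\dagger C_0v,\qquad su\,v^\dagger C_1v.$$

If $\arg s\ge0$, the nonzero ones have arguments in $[-\varphi,\ \theta+\pi/2+\tau]$. If $\arg s<0$, their arguments lie in $[-\pi/2-\tau,\ \theta+\varphi]$. Both intervals have length $\pi-\tau$.

Projecting on the bisector, we see that the modulus of the sum is at least $\sin(\tau/2)$ times the sum of the moduli. Keeping the last two moduli and using $|1+u|\le1+r$ gives

$$|v^\dagger(G(u)+sC(u))v|\ge|s|\sin(\tau/2)\;v^\dagger C(r)v.$$

Thus $G(u)+sC(u)$ is invertible, and

$$\|C(r)^{1/2}(G(u)+sC(u))^{-1}C(r)^{1/2}\|\le\frac1{|s|\sin(\tau/2)}.$$

For $t>0$ we have

$$\Sigma(t;u)=\frac1{2\pi i}\int e^{st}(G(u)+sC(u))^{-1}ds.$$

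The contour consists of the rays $\arg s=\pm(\pi/2+\tau)$, $|s|\ge1/t$, joined by the arc $|s|=1/t$ through the positive axis. All poles lie to its left. The left side of Eq. (S6) is therefore at most

$$\frac1{2\pi\sin(\tau/2)}\Big(\frac2{\sin\tau}+2\pi e\Big)\le\frac{10}{\tau^2}=B(\theta).$$

The case $t=0$ follows by continuity.

### Reduction to a scalar function

Let $m=\lfloor d/2\rfloor\ge d/3$. For $z\in K$, take the input $M_z=[z\mathbb I_m]$, with an extra diagonal entry $\operatorname{Re}z$ if $d$ is odd. It is normal with spectrum in $K$, so $W(M_z)\subset K$. It is also real-linear in $z$.

Let $E$ be the isometry with columns $(\hat e_j-i\hat e_{m+j})/\sqrt2$, $1\le j\le m$. Then $M_zE=zE$. The functional $\Phi(X)=\operatorname{tr}(E^\dagger XE)/m$ satisfies

$$\Phi(f(M_z))=f(z),\qquad|\Phi(X)|\le\frac{\|X\|_F}{\sqrt m},\qquad|\Phi(X)|\le\frac{\|X\|_1}{m},$$

where $\|\cdot\|_1$ is the trace norm.

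Fix a protocol with $N$ shots and error at most $\varepsilon$. Fix a chord of $K$, and take $M_0=M_{z_0}$ and $M_1=M_{z_1}$. Write $\mathbb E$ for the average over the settings, and $\alpha_j(r)$ for the value of $\alpha$ in shot $j$ at the input $M_{z(r)}$.

Given the settings, the shots are independent. The mean square error is at least the expected conditional variance, so Eq. (S1) and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_j\alpha_j(r)^2\le\varepsilon^2,\qquad\mathbb E\sum_j\alpha_j(r)\le\varepsilon\sqrt N.$$

Define

$$F(u)=\mathbb E\sum_j\Phi\big(U_j'\,\Sigma_j(t_j;u)\,U_j^\intercal\big).$$

By Eq. (S6) and Hölder's inequality for Schatten norms, term $j$ has modulus at most $B(\theta)\alpha_j(r)/m$.

We also have $C_j(r)\succeq\frac{2\min(1,r)}{1+r}C_j(1)$. On compact subsets of the sector, the terms are therefore dominated by a fixed multiple of $\alpha_j(1)$. Hence $F$ is holomorphic on $|\arg u|<\delta$, and

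$$|F(re^{i\theta})|\le g\,B(\theta),\qquad|F(r)-f(z(r))|\le\eta_1,\tag{S7}$$

where

$$g=\frac{\varepsilon\sqrt N}{m},\qquad\eta_1=\frac{\varepsilon}{\sqrt m}.$$

The second inequality in Eq. (S7) holds because the bias is at most the RMS error. Note that $N\varepsilon^2/d^2\ge g^2/9$.

### The lower bounds in Result 1

Take a sequence of protocols with $\varepsilon/\sqrt d\to0$ and $g\to g_\infty<\infty$. By Montel's theorem, a subsequence of the functions $F$ converges locally uniformly. The limit equals $f(z(u))$ for $u>0$, and hence throughout the sector. So $f(z(u))$ has no pole there, and

$$|f(z(re^{i\theta}))|\le g_\infty B(\theta),\qquad|\theta|<\delta.\tag{S8}$$

A point with $\vartheta(p)>\pi/2+\varphi$ equals $z(u)$ for some chord and some $u$ in this sector. If it is a pole, no such sequence exists. This proves Result 1(b).

For the exponential, let $p_*\in H$ have real part $-\Lambda$. By Eq. (S3), there is a point $z(re^{i\theta})$ within distance $1$ of $p_*$ for which $\delta-|\theta|\ge\min\{\delta,1/D\}$. If $p_*$ is an endpoint of its lens, take a nearby point of the chord. Equation (S8) gives

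$$g_\infty\ge\tfrac1{40}\min\{\delta,1/D\}^2\,e^{\Lambda-1}.$$

This holds for every such sequence. The lower bound in Eq. (5) follows for all sufficiently small $\varepsilon/\sqrt d$.

## Sectorial Matrices

Put $\delta_0=\pi/2-\psi$, so that $\chi=(\delta-\delta_0)/\delta_0$. Constants in this section depend only on $\varphi$ and $\psi$.

### Upper bound

The Hermitian matrices $P_\pm=\pm\mathcal I(e^{\pm i\psi}M)/\sin2\psi$ are positive semidefinite, and $M=e^{i\psi}P_++e^{-i\psi}P_-$. Define

$$A(\zeta)=e^{\zeta}P_++e^{-\zeta}P_-.$$

Then $A(i\psi)=M$. For $|\operatorname{Im}\zeta|\le\pi/2$ we have $W(A(\zeta))\subset S_{|\operatorname{Im}\zeta|}$, so $\|e^{-A(\zeta)}\|\le1$. The hardware can realize $A(\zeta)$ on the line $\operatorname{Im}\zeta=\varphi$.

We extrapolate from this line with a Cauchy kernel of Carleman type. Similar kernels and contour shifts are used for unitary evolutions in [4,5]. For $y>0$, let

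$$\kappa(\zeta)=\frac{e^{iy(\zeta-i\psi)-(\zeta-i\psi)^2}}{2\pi i\,(\zeta-i\psi)}.$$

The residue theorem on the strip $\varphi\le\operatorname{Im}\zeta\le\pi/2$ gives

$$e^{-M}=\int_{\mathbb R+i\varphi}\kappa(\zeta)e^{-A(\zeta)}d\zeta-\int_{\mathbb R+i\pi/2}\kappa(\zeta)e^{-A(\zeta)}d\zeta.$$

The second integral has operator norm at most $ce^{-\delta_0y}$. Choose $y$ to make this bound equal to $\eta/2$. Dropping the second integral then causes a Frobenius bias of at most $\varepsilon/2$. The first integral has total weight

$$\mathcal G=\int_{\mathbb R}|\kappa(x+i\varphi)|\,dx\le ce^{(\psi-\varphi)y}\le c'\eta^{-\chi}.$$

Draw $\zeta=x+i\varphi$ with density $|\kappa|/\mathcal G$. Use Eq. (S2) with $Q=\mathbb I$, $Z=A(\zeta)$, $t=1$ and $w=\mathcal G\kappa/|\kappa|$. The average of $N$ shots has mean square error at most $\varepsilon^2/4+3\mathcal G^2d^2/N$. This proves the upper bound in Eq. (6).

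### Lower bound

The power law is an instance of the ill-conditioning of analytic continuation [15], and we prove it with a test integral. Let $F,g,\eta_1$ be as in Eq. (S7), and note that $\sqrt2\,\eta\le\eta_1\le\sqrt3\,\eta$. Define $y$ and $L$ by

$$e^{-\delta_0y}=\eta_1\log^2(1/\eta_1),\qquad L=4y^4.$$

For small $\eta$, the number $y$ is large and $y\le\log(1/\eta)/\delta_0$. The chord from $0$ to $Le^{i\psi}$ thus lies in $K$, and we use this chord.

Regard $F$ as a function of $x=Lu/(1+u)$, so that $z=xe^{i\psi}$ and $u=x/(L-x)$. Consider

$$T=\int_0^LF(x)\,x^{iy}e^{-x/y}\,dx.$$

We first bound $|T|$ from below. Replacing $F$ by $\exp(-xe^{i\psi})$ and extending the integral to infinity changes it by at most $y\eta_1+ye^{-L/y}=o(e^{-\delta_0y})$. The resulting integral is

$$\Gamma(1+iy)\,(e^{i\psi}+1/y)^{-1-iy}.$$

For $y\ge2$ we have $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y\ge e^{-\pi y}$. Also $|e^{i\psi}+1/y|\le2$ and $\arg(e^{i\psi}+1/y)\ge\psi-\pi/(2y)$. Therefore

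$$|T|\ge c\,e^{-\delta_0y}.\tag{S9}$$

For an upper bound, put $\theta=\delta-2/y>0$ and $x_1=2y^3e^{i\theta}$. The triangle with vertices $0,x_1,L$ has angle at most $\arcsin(1/(2y))\le1/y$ at $L$. On this triangle, apart from the vertices $0$ and $L$,

$$0\le\arg\frac{x}{L-x}\le\delta-\frac1y.$$

Equation (S7) gives $|F|\le40gy^2$ there. We may thus move the path of integration to the other two sides.

The side from $0$ to $x_1$ has length $2y^3$, and on it $|x^{iy}e^{-x/y}|\le e^{-\theta y}=e^2e^{-\delta y}$.

The side from $x_1$ to $L$ has length at most $2L$. On it, $|x^{iy}|\le1$ and $\operatorname{Re}x\ge2y^3\sin(2/y)\ge2y^2$. Hence $|x^{iy}e^{-x/y}|\le e^{-2y}\le e^{-\delta y}$.

Adding the two contributions gives

$$|T|\le c\,g\,y^6e^{-\delta y}.\tag{S10}$$

Equations (S9) and (S10) imply

$$g\ge c\,y^{-6}e^{(\delta-\delta_0)y}\ge\frac{c'\,\eta^{-\chi}}{\log^{6+2\chi}(1/\eta)}.$$

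Squaring proves the lower bound in Eq. (6).

## Polynomial Readouts

Here $m=d/2$ and $\omega J=M_{i\omega}$. We use the chord from $-iR$ to $iR$, so that $\omega=R(u-1)/(u+1)$.

If $R\delta<2$, then $R\cos\varphi<2$, and Eq. (7) follows from $n\ge1$. We therefore assume $R\delta\ge2$ and put $\theta=\delta-1/R$.

Apply $\Phi$ to the output. The result is a complex polynomial $\Pi$ of degree at most $2k$ in the readings. On every input,

$$\langle|\Pi-e^{-i\omega}|^2\rangle\le\tfrac14,\qquad\text{and so}\qquad\langle|\Pi|^2\rangle\le\tfrac94.$$

The readings form a centered Gaussian vector with covariance matrix $\mathcal V(u)$. Within one run, the thermal part of an entry is $v_j^\intercal\Sigma(t_j-t_l;u)v_l$, where $t_j\ge t_l$. Between different runs it is zero. By Eq. (S6) and the normalization of the probes, these entries are holomorphic and bounded by $40R^2$ for $|\arg u|\le\theta$.

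The mean of $\Pi$ is a polynomial in the entries of $\mathcal V$. It therefore extends to a holomorphic function $F(u)$. We bound $F$ by a Hermite expansion, as in the low-degree method [16].

Fix $u$ with $|\arg u|\le\theta$, put $r=|u|$, and set

$$\Delta=\mathcal V(r)^{-1/2}\big(\mathcal V(u)-\mathcal V(r)\big)\mathcal V(r)^{-1/2}.$$

Since $\mathcal V(r)\succeq\sigma^2\mathbb I$, we have $\|\Delta\|_F\le80R^2n/\sigma^2$.

Let $\xi$ be a standard Gaussian vector. Let $T_j$ be the mean of the tensor of $j$th derivatives of $\xi\mapsto\Pi(\mathcal V(r)^{1/2}\xi)$. Parseval's identity gives

$$\sum_j\frac{\|T_j\|_F^2}{j!}\le\frac94.$$

Averaging a polynomial over $\mathcal N[0,\mathbb I+\Delta]$ amounts to applying $\exp(\frac12\sum_{a,b}\Delta_{ab}\partial_a\partial_b)$ and then averaging over $\xi$. This is a polynomial identity in $\Delta$, so it extends to complex $\Delta$. Thus

$$F(u)=\sum_{j=0}^k\frac{T_{2j}\cdot\Delta^{\otimes j}}{2^jj!}.$$

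Using $\sqrt{(2j)!}\le2^jj!$, we obtain

$$|F(u)|\le\frac32\sum_{j=0}^k\|\Delta\|_F^j\le3\Big(\frac{80R^2n}{\sigma^2}\Big)^k,\qquad|\arg u|\le\theta.\tag{S11}$$

It remains to show that $F$ is large somewhere. Regard it as a function of $\omega$, put $\ell=\lfloor\frac12R\sin\theta\rfloor$, and consider

$$T=\int_{-R}^RF(\omega)\,e^{i\omega}\,(1-\omega^2/R^2)^\ell\,d\omega.$$

On this interval $|Fe^{i\omega}-1|\le\frac12$, so $|T|\ge cR/\sqrt{\ell+1}$.

Move the path to the circular arc $u=e^{x+i\theta}$, $x\in\mathbb R$, whose length is at most $\pi R$. With $q=1/(\cosh x+\cos\theta)$, on this arc

$$\operatorname{Im}\omega=Rq\sin\theta,\qquad|1-\omega^2/R^2|=2q.$$

It follows that

$$|e^{i\omega}(1-\omega^2/R^2)^\ell|\le(2qe^{-2q})^\ell\le e^{-\ell}.$$

Since $\sin\theta\ge\cos\varphi-1/R$, we have $\ell\ge\frac12R\cos\varphi-\frac32$. Therefore

$$\sup_{|\arg u|\le\theta}|F|\ge\frac{c\,e^\ell}{\sqrt{\ell+1}}\ge c'R^{-1/2}e^{(R\cos\varphi)/2},$$

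with an absolute constant $c'\le1$. Comparing with Eq. (S11) and taking $k$th roots proves Eq. (7).

## Entropy Production

Equation (1) has diffusion matrix $C^{-1}G_sC^{-1}$. Its stationary probability current is the density times the velocity $-C^{-1}G_aV$. The entropy production rate is the mean square of this velocity in the inverse diffusion metric (see, e.g., [17]), which gives

$$e_p=\operatorname{tr}\big(G_a^\intercal G_s^{-1}G_aC^{-1}\big).$$

Put $X=G_s^{-1/2}G_aG_s^{-1/2}$. This matrix is real and antisymmetric, so its nonzero singular values come in pairs. Hence

$$e_p=\operatorname{tr}\big(X^\intercal X\,G_s^{1/2}C^{-1}G_s^{1/2}\big)\ge\gamma\|X\|_F^2\ge2\gamma\|X\|^2.$$

We also have $|\operatorname{Im}v^\dagger Gv|\le\|X\|\operatorname{Re}v^\dagger Gv$. So $e_p/\gamma\le\Theta$ implies $W(G)\subset S_\varphi$ with $\tan^2\varphi=\Theta/2$. The constant in Eq. (7) does not depend on $\varphi$, and taking logarithms gives Eq. (8).

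For the converse, let $d=2$ and use the shifted process of [1], with $C=\mathbb I$ and $G=\mathbb I+M/k$. It has $\gamma=1$ and $e_p\le2R^2/k^2$.

Read both voltages at times $0$ and $1$. The outer product of the two pairs of readings, multiplied by $e$, is an unbiased estimate of the orthogonal matrix $e^{-M/k}$. Its mean square error is bounded by an absolute constant. Averaging $O(k)$ runs reduces that error to $1/(20k)$.

Now multiply $k$ independent averages. The product has degree $2k$ and mean $e^{-M}$. Each factor increases the mean square Frobenius norm by a factor of at most $1+1/(20k)$. The mean square error of the product is therefore at most $2(e^{1/20}-1)<1/4=d/8$, and it uses $O(k^2)$ readings.
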